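# On the Size of Half-Integral Instances with Ratio Near 2 for the Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

We show that for every half-integral solution of the Held-Karp relaxation of asymmetric TSP with triangle inequality, some tour costs at most $2-\Omega(1/\log^5 n)$ times as much. Hence a half-integral solution can witness a ratio of $2-\epsilon$ only on $2^{\Omega(\epsilon^{-1/5})}$ vertices.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio; half-integral solution; nonseparating cycle

## 1. Introduction.

In the asymmetric traveling salesman problem (ATSP) we are given $n$ vertices and nonnegative arc costs $c$ obeying the triangle inequality, and we seek a cheapest tour. Write $ATSP$ for its cost. The standard lower bound $HK$, due to Held and Karp [8], is the value of

$$
\begin{aligned}
\min\quad & c\cdot x\\
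\text{subject to}\quad & x(\delta^+(S))\ge 1 &&\text{for all } \varnothing\ne S\subsetneq V,\\
& x(\delta^+(v))=x(\delta^-(v))=1 &&\text{for all } v\in V,\\
& x\ge 0 .
\end{aligned}\tag{1}
$$

Svensson et al. [17] proved that $ATSP/HK$ is bounded by a constant. After work of Traub and Vygen [18] and Vygen [21], Hajiaghayi and Yun [7] brought the constant below $12.27$. The best lower bound is still the value 2 of Charikar et al. [2]. Other families approaching 2 appear in Boyd and Elliott-Magwood [1] and Köhne et al. [12].

Charikar et al. compare the optimum tour with a *half-integral* solution of (1), one with all values in $\{0,\frac12,1\}$. They observe that doubling such a solution gives a tour, so no half-integral construction can go past 2. They also note that their instances are huge: ratio $2-\epsilon$ takes $2^{\Theta(\epsilon^{-1}\log(1/\epsilon))}$ vertices, whereas the usual symmetric examples come within $\epsilon$ of $\frac43$ with $O(1/\epsilon)$ vertices. What is left to improve in a half-integral construction is therefore its size.

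Small examples might well be expected. For the path version of ATSP, Friggstad et al. [5] obtain ratio $2-\epsilon$ from a half-integral solution on $O(1/\epsilon)$ vertices. For tours, Sosso et al. [15] computed the worst ratio of half-integral extreme points for $n\le12$. We know of no earlier bound for general $n$ that rules out polynomial, or even linear, size.

We prove that the size must be exponential in a power of $1/\epsilon$. To do so, we perturb the doubled solution by a random circulation that lowers the expected multiplicity of every arc. The perturbation may disconnect some vertices. However, its gain is linear in a sampling rate while the probability of disconnecting a vertex is quadratic, so we can afford to reconnect them. The main new ingredient is a decomposition into nonseparating cycles with only linearly many separating pairs (Lemma 3.2).

Several ideas come from earlier work. The hierarchy of minimum cuts goes back to Dinits et al. [3] and was used for half-integral symmetric TSP by Karlin et al. [11]. Gupta et al. [6] combined it with matroid intersection, and Jin et al. [10] passed random states down it. Our exchange argument for cycles refines Tutte's [20], and our classification of separating pairs follows Hopcroft and Tarjan [9]. The reconnection step adapts Svensson's algorithm [16].

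Logarithms are to base 2. We prove the following.

**Theorem 1.1.** *For every metric ATSP instance on $n\ge3$ vertices and every half-integral feasible solution $x$ of (1),*
$$ATSP\le\Big(2-\frac{10^{-11}}{(1+\log n)^5}\Big)\,c\cdot x .$$
*In particular, $ATSP\ge(2-\epsilon)\,c\cdot x>0$ forces $n\ge 2^{\Omega(\epsilon^{-1/5})}$.*

The solution $x$ need not be optimal or extreme, and its support is unrestricted. The exponent $1/5$ does not match the construction of [2]. We make no claim about solutions that are not half-integral, or about the time needed to find the tour.

## 2. Definitions.

Let $D=(V,E)$ have $2x_e$ copies of each arc $e$, so that $c(E)=2\,c\cdot x$. Its underlying multigraph $G$ is 4-regular and 4-edge-connected. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $d(S)=|\delta(S)|$. All cuts are even.

**Definition 2.1.** A *tour* is a connected spanning Eulerian multiset of arcs of $D$. A *circulation* is a real vector on the edges that satisfies flow conservation, a negative value meaning flow against the arc.

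Every tour can be shortcut to a Hamiltonian cycle of no greater cost. The all-ones vector $\mathbf 1$ is a circulation.

**Definition 2.2.** A set $S$ is *tight* if $d(S)=4$, and *trivial* if it or its complement is a single vertex. A *pairing* of a tight set is one of the three partitions of $\delta(S)$ into two pairs. A 4-regular 4-edge-connected multigraph is *prime* if it has at least four vertices and all its tight sets are trivial. It is a *ring* if it is a cycle of length at least three with every edge doubled.

A prime graph is simple, since the ends of a double edge would form a nontrivial tight set. It therefore has at least five vertices.

**Definition 2.3.** Fix a vertex $v_0$. A *hierarchy* is a laminar family of tight subsets of $V-v_0$ that includes $V-v_0$ and all its singletons. The *piece* of a nonsingleton member $S$ is obtained by contracting each child of $S$, and contracting $V\setminus S$ to a vertex $\rho$. We call $S$ prime, or a ring, if its piece is.

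If $S$ is a ring, list its children in order as $R_1,\dots,R_r$ and put $R_0=R_{r+1}=\rho$. The two edges between $R_i$ and $R_{i+1}$ form the *cell* $E_i$, which is *inner* if $0<i<r$. The *own pairing* of $S$ is $\sigma_S=\{E_0,E_r\}$. The *forbidden pairing* of $R_i$ is $\tau_{R_i}=\{E_{i-1},E_i\}$.

In a maximal hierarchy no piece has a nontrivial tight set, so each piece is prime or a doubled triangle. Among the hierarchies whose pieces are all prime or rings, fix one with the fewest members. If a ring $R$ is a child of a ring, then $\sigma_R\ne\tau_R$, since otherwise deleting $R$ would merge two rings into one.

To every member $R$ that is not the child of a ring, assign an arbitrary forbidden pairing $\tau_R$, different from $\sigma_R$ if $R$ is a ring. The two pairings other than $\tau_R$ are *allowed*. Thus the own pairing of a ring is always allowed.

Besides the integrality of network flows, we use three theorems.

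- (Tutte [19], Nash-Williams [13].) A multigraph has $k$ edge-disjoint spanning trees if every partition of its vertices into $t$ parts is crossed by at least $k(t-1)$ edges.
- (Edmonds [4].) The spanning tree polytope of a graph on $m$ vertices consists of the vectors $u\ge0$ of total $m-1$ that put at most $|X|-1$ on the edges inside each nonempty vertex set $X$. The intersection of two matroid base polytopes is the convex hull of the common bases.
- (Seymour [14].) Every 2-edge-connected graph has a circulation with all values in $\{\pm1,\dots,\pm5\}$.

Throughout, $L=1+\log n$ and $p=10^{-6}/L^3$.

## 3. Prime pieces and their analysis.

In this section $P$ is a prime piece and $P^\circ=P-\rho$. The four neighbors of $\rho$ are the *ports*. Given a pairing at each vertex of $P^\circ$, the *expansion* $P^*$ is formed as follows. Replace each such vertex by two *halves* joined by a *new* edge, give each half one pair of old edges, and then delete $\rho$.

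**Lemma 3.1.**

(i) *$P^\circ$ is 3-edge-connected.*

(ii) *For each vertex $h$ of $P^\circ$, the edges of $P^\circ$ can be partitioned into two spanning trees, one of which has $h$ as a leaf.*

(iii) *Every expansion $P^*$ is 2-edge-connected and has a random spanning tree that omits each edge with probability at least $1/4$.*

*Proof.* Let $P^\circ$ have $m\ge4$ vertices.

(i) If $X,Y$ partition these vertices, one of the two sets is nontrivial in $P$. Hence the number of edges between them is $(d(X)+d(Y)-4)/2\ge3$.

(ii) $P^\circ$ has $2m-2$ edges, and a proper subset $X$ with $|X|\ge2$ spans at most $2|X|-3$. Let $u$ be 1 on one edge at $h$, 0 on one edge not at $h$, and $\frac12$ elsewhere. Both $u$ and $\mathbf 1-u$ lie in the spanning tree polytope. Intersecting the graphic matroid with its dual, we write $u$ as a convex combination of spanning trees whose complements are spanning trees. One of these trees contains more than half of the three or four edges at $h$. Then $h$ is a leaf of its complement.

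(iii) We first show that at least three edges leave each nonempty $Y\subseteq V(P^*)$, counting the edges to $\rho$. Suppose $Y$ contains both halves of the vertices in $X$ and one half of $j$ further vertices. Suppose also that $k$ old edges leave $Y$, with $j+k\le2$.

If $X=\varnothing$, then $j\ge1$, and $k\ge2$ because $P$ is simple, a contradiction. Otherwise $4\le d(X)\le k+2j$, so $j=2$ and $k=0$. Both $X$ and its union with the two further vertices are then tight. They can both be trivial only if $m=3$, again a contradiction.

A cut of $P^*$ with at most one edge would yield a cut of $P^\circ$ with at most two, because every half has an old edge in $P^*$. So $P^*$ is 2-edge-connected by (i). A partition of $P^*$ into $t\ge2$ parts is therefore crossed by at least
$$\max\{t,(3t-4)/2\}\ge\tfrac43(t-1)$$
edges. After tripling every edge we can find four edge-disjoint spanning trees, and we choose one at random. □

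For the next two lemmas, let $F$ be a connected subgraph of $P$ that has even degrees and contains the four edges at $\rho$. Orient the other edges in any way that makes indegrees equal to outdegrees.

Given a partition of these arcs into directed cycles, define a multigraph $\Gamma$. Its *nodes* are the cycles and $F$, which is the *root*. A vertex of $P$ lies on at most two nodes, and each vertex lying on two is an edge of $\Gamma$ between them. When some cycles are *marked*, a *pocket* is a component of $\Gamma-\{a,b\}$, for marked $a$ and $b$, that contains a marked node but not the root.

**Lemma 3.2.** *The cycles can be chosen so that*

(i) *$\Gamma-C$ is connected for every cycle $C$, and*

(ii) *whichever $N$ cycles are marked, there are at most $6N$ pockets.*

*Proof.* We build the cycles together with a spanning tree $T$ of $\Gamma$ rooted at $F$. The components of $P-E(F)$ that contain edges *belong to* $F$. For each component $W$ belonging to a node $A$, we choose a directed cycle $C$ of $W$ through a vertex of $A$ and make it a child of $A$. The components of $W-E(C)$ that contain edges then belong to $C$. By construction, every edge of $\Gamma$ joins a node to one of its ancestors.

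The cycle $C$ is chosen as follows. A vertex of degree two in $W$ lies on exactly one node among $A$ and its ancestors. Label it by the depth of that node, the root having depth 0. Label the other vertices of $W$ by $-1$. The *rank* of a component of $W-E(C)$, possibly a single vertex, is its largest label. Each vertex has the rank of its component. If $n_j$ counts the vertices of rank at least $j$, we choose $C$ to maximize $(n_{\operatorname{depth}(A)},\dots,n_1,n_0)$ lexicographically. We claim:

$(\ast)$ For each component $B$ of $W-E(C)$, the vertices of $C$ of higher rank than $B$ lie on one subpath of $C$ that avoids $B$.

Otherwise there are $u,v$ in $B\cap C$ such that each of the two paths of $C$ between them contains a vertex of higher rank. We may assume that the directed path from $u$ to $v$ meets $A$. Close it with a directed path from $v$ to $u$ in the connected Eulerian digraph $B$. The resulting closed trail contains a cycle $C'$ that meets $A$.

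Now $W-E(C')$ contains all the old components other than $B$, as well as the path of $C$ from $v$ to $u$. So no vertex outside $B$ loses rank, and $u$ gains rank. This contradicts the choice of $C$ and proves $(\ast)$.

(i) Suppose some component has rank $-1$, and take a maximal subpath $I$ of $C$ whose vertices have rank $-1$. By $(\ast)$, the components meeting $I$ meet $C$ only in $I$. All their vertices have degree four in $W$, so only two edges of $P$ leave their union. This is impossible. Hence all ranks are nonnegative, and the subtree of each child of $C$ has an edge to a proper ancestor of $C$. This proves (i).

(ii) Write $T_s$ for the set of nodes in the subtree of $s$. A pocket $M$ is connected, so it has a top node $s$ with $M\subseteq T_s$. The parent of $s$ is one of the two deleted nodes, say $a$. There are at most $N$ possible nodes $s$, since $s$ is determined by any marked node of least depth in $T_s$.

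If the other deleted node $b$ is not in $T_s$, then $M=T_s$. This accounts for at most $N$ pockets. If $b\in T_s$, call $b$ a *partner* of $s$. The pair $(s,b)$ determines $M$, and $M\supseteq T_s\setminus T_b$.

An *escape* of $s$ is an edge of $\Gamma$ from $T_s$ to a proper ancestor of $a$. One exists by (i). No escape starts in $M$, so all of them start in $T_b$. Consequently the partners of $s$ lie on one downward path. At most $N$ pairs $(s,b)$ use the deepest partner of $s$. It remains to show that each $b$ is a partner, other than the deepest, of at most four nodes.

Suppose there are five such nodes $s_0,\dots,s_4$, listed downward, with parents $a_0,\dots,a_4$. Since $s_i$ has a partner below $b$, all its escapes start in the subtree of a single child of $b$. An escape of $s_0$ is an escape of every $s_i$, so this subtree $U$ is the same for all $i$. Moreover, $U$ is not in the pocket of $(s_0,b)$, so it has no edge to $T_{s_0}\setminus T_b$. Thus
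$$\text{every escape of every } s_i \text{ starts in } U \text{ and ends at } a_0 \text{ or above.}\tag{2}$$

Let $i\in\{2,4\}$, and consider the ranks at the time the cycle $a_i$ was chosen. By (2), the component that was later decomposed into $T_{s_i}$ has rank at most $\operatorname{depth}(a_0)$. The rank of any other component is attained by an edge of $\Gamma$ starting in $T_{a_i}\setminus T_{s_i}\subseteq T_{s_1}\setminus U$. That edge is not an escape of $s_1$, so the rank is at least $\operatorname{depth}(a_1)$. By $(\ast)$, the vertices that $a_i$ shares with $T_{s_i}$ form a nonempty proper subpath of $a_i$.

Let $X$ be the set of vertices of $P$ that lie on two nodes, the lower of which is in $T_{s_2}\setminus T_{s_4}$. By (2):

- $X$ contains all vertices of every cycle in $T_{s_2}\setminus T_{s_4}$ other than $a_4$;
- $X$ meets $a_2$ in the vertices shared with $T_{s_2}$;
- $X$ meets $a_4$ in the vertices not shared with $T_{s_4}$;
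- $X$ meets no other node.

Hence $d(X)=4$. But $X$ misses $F$, and it contains the two distinct vertices that join $a_3$ and $a_4$ to their parents. This contradicts primality. □

We next delete many of these cycles at once.

**Lemma 3.3.** *Take the cycles of Lemma 3.2, mark any $N\ge1$ of them, and let $h$ be a vertex of $P$. There is a random set $\mathcal Z$ of marked cycles such that $\mathbb E|\mathcal Z|\ge pN/4$ and each cycle is in $\mathcal Z$ with probability at most $p$. Deleting the edges of $\mathcal Z$ disconnects each vertex from $F$ with probability at most $p^2$, and never disconnects $h$ from $F$.*

*Proof.* For a set $\mathcal X$ of marked nodes, call a component of $\Gamma-\mathcal X$ *stray* if it contains a marked node but not the root. Let $f_k$ be the expected number of stray components when $\mathcal X$ is a uniformly random $k$-set.

By Lemma 3.2, each stray component has at least two neighbors in $\mathcal X$, and the expected number with exactly two is at most $6N(k/N)^2$. Putting back a node adjacent to $j$ stray components raises their number by at most $1-j$. Putting back a random node of $\mathcal X$ therefore gives
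$$f_{k-1}\le f_k+1-\frac{3f_k-6k^2/N}{k}.$$
Since $f_N=0$, downward induction yields $f_k\le k/2+6k^2/N$ for $k\ge2$. Also $f_0=f_1=0$. So $f_k\le k/2+12k(k-1)/N$ for all $k$.

Now let $\mathcal X$ contain each marked node independently with probability $p$. The expected number of stray components is at most $pN/2+12p^2N$.

Let $\pi(u)$ be the nearest marked proper ancestor of $u$ in $T$, or the root if there is none. While a stray component exists, take a marked node $u$ of least depth in it. Then $v=\pi(u)$ is currently deleted, and we put it back. This never increases the number of stray components, and it decreases that number if $\pi(v)\notin\mathcal X$. The expected number of $v$ with both $v$ and $\pi(v)$ in $\mathcal X$ is at most $p^2N$. So the set $\mathcal Y$ of nodes that stay deleted satisfies
$$\mathbb E|\mathcal Y|\ge pN/2-13p^2N .$$

If deleting $\mathcal Y$ disconnects a vertex from $F$, then neither of its two nodes is in the root component of $\Gamma-\mathcal Y$. If both are marked, both are in $\mathcal Y$. If one is unmarked, consider its component in the graph obtained from $\Gamma$ by deleting all marked nodes. This component avoids the root, so it has at least two marked neighbors, and all of them are in $\mathcal Y$.

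Thus each vertex that can be disconnected has two fixed marked nodes that must both lie in $\mathcal X$ for this to happen. This gives the bound $p^2$. Finally, let $\mathcal Z=\varnothing$ if $h$ has two such nodes and both are in $\mathcal X$, and let $\mathcal Z=\mathcal Y$ otherwise. Then $\mathbb E|\mathcal Z|\ge pN/2-14p^2N\ge pN/4$. □

Let $z$ be a $\{0,\pm1\}$-valued circulation on $P^\circ$. The ports are the odd-degree vertices of $P^\circ-\operatorname{supp}z$. Hence the components of that graph divide the ports into one class or into two pairs. Call this partition the *pattern* of $z$. A vertex is *cut off* by $z$ if it is not connected to $\rho$ in $P-\operatorname{supp}z$.

Fix a vertex $h$ of $P^\circ$ and a pairing $\tau$ of the edges at $\rho$, viewed as a partition of the ports. A *move* is such a circulation that is supported on vertex-disjoint cycles, does not cut off $h$, and does not have pattern $\tau$.

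**Proposition 3.1.** *Let $\alpha=p/(16L)$. For every circulation $g$ on $P^\circ$ with $\|g\|_\infty\le1$, there is a random move $z$ with $\mathbb Ez=\alpha g$ such that each vertex is cut off with probability at most $p^2$ and lies on $\operatorname{supp}z$ with probability at most $2p$.*

*Proof.* The means of the random moves obeying the two probability bounds form a polytope. Fix real edge weights $w$, and let $\Phi$ be the maximum of $w\cdot g$ over circulations with $\|g\|_\infty\le1$. By separation, it suffices to find such a random move with $\mathbb E[w\cdot z]\ge\alpha\Phi$. We may assume $\Phi>0$.

Take an integral maximizer $g$. By linear programming duality, we may add potential differences to $w$ so that $w_eg_e=|w_e|$ for all $e$. In particular, $w$ vanishes outside $\operatorname{supp}g$.

Suppose first that $g$ has pattern $\tau$. Join the ports in pairs by vertex-disjoint paths $J_1,J_2$ in $P^\circ-\operatorname{supp}g$. The other edges outside the support form an even subgraph, and we extend $g$ to them by unit flows around cycles. Orient the edges of the support along $g$. By Lemma 3.1(i), every cut separating $J_1$ from $J_2$ has at least two arcs in each direction. So there are two arc-disjoint paths from $J_1$ to $J_2$. By conservation, the remaining arcs contain two arc-disjoint paths back.

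Choose one path in each direction, $Q$ and $Q'$, of total weight at most $\Phi/2$. Together with the subpaths of $J_1$ and $J_2$ between their ends, they form a closed walk. Subtract from $g$ a unit flow around this walk. Outside the new support, each of $Q$ and $Q'$ is joined to a port of $J_1$ and to a port of $J_2$. So the pattern is no longer $\tau$.

Whether or not this step was needed, $g$ now has a pattern other than $\tau$, every $w_eg_e$ is nonnegative, and $w\cdot g\ge\Phi/2$. Let $F$ be the component of $\rho$ in $P-\operatorname{supp}g$. The other components are even and have $w=0$, and we extend $g$ to them by unit flows around cycles.

Orient $P-E(F)$ along $g$ and apply Lemma 3.2. We get at most $n$ cycles, whose weights $w_1\ge w_2\ge\dots\ge0$ sum to at least $\Phi/2$. Since $\sum_{i\le n}1/i\le L$, some $N$ satisfies $Nw_N\ge\Phi/(2L)$. Mark the first $N$ cycles and draw $\mathcal Z$ by Lemma 3.3.

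A flow of $\frac12$ around each cycle of $\mathcal Z$ passes at most one unit through each vertex. It is therefore the mean of a random $z$ consisting of unit flows on vertex-disjoint cycles, all within the arcs of $\mathcal Z$. As $z$ avoids $E(F)$, its pattern is not $\tau$. The other requirements follow from Lemma 3.3, and
$$\mathbb E[w\cdot z]\ge\tfrac12\cdot\tfrac{pN}{4}\,w_N\ge\alpha\Phi .\qquad\square$$

## 4. Cheap tours and their analysis.

We now combine the pieces. Put
$$\mu=\frac{\alpha}{96},\qquad q=\frac{2\mu}{5},\qquad \theta=\frac{q}{2L}=\frac{p}{7680L^2}.$$

**Proposition 4.1.** *There is a random circulation $z\in\{0,\pm1\}^E$ with $\mathbb Ez=-\theta\mathbf 1$ such that each vertex is disconnected from $v_0$ in $G-\operatorname{supp}z$ with probability at most $p^2L$.*

*Proof.* Going down the hierarchy, we give each member $S$ a random *state* of one of three kinds.

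- A *strand* is an ordered pair of distinct edges of $\delta(S)$. One unit of flow enters $S$ by the first and leaves by the second.
- A *split* is an allowed pairing of $S$. There is no flow on $\delta(S)$, and $S$ may fall apart into two parts, one attached to each pair.
- If $S$ is *idle*, there is no flow on $\delta(S)$.

A strand of a ring $S$ is *open* if its edges do not form a pair of $\sigma_S$. Let $\operatorname{act}(S)$ be the probability of a strand, and $\operatorname{op}(S)$ that of an open strand.

Call one largest child of each nonsingleton member *heavy* and the others *light*. Let $\lambda(S)\le\log n$ be the number of light members containing $S$, and put $A(S)=\frac14+2p\lambda(S)\le0.3$. We maintain the following for each nonsingleton $S$.

(I1) The expected flow on each arc of $\delta(S)$ is $-\theta$.

(I2) Each of the two splits has probability at least $1/32$.

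(I3) $\operatorname{act}(S)\le A(S)$, and each edge of $\delta(S)$ carries flow with probability at most $1/6$.

(I4) If $S$ is a ring, then $\operatorname{op}(S)\ge2\theta(1+\log|S|)$. If in addition $\operatorname{op}(S)<3q$, then $\operatorname{act}(S)\le A(S)-3q$.

For $S=V-v_0$, write the flow $-\mathbf 1$ on $\delta(S)$ as a sum of two strands and give each probability $\theta$. If $S$ is a ring, add probability $q$ for one open strand and $q$ for its reverse. Give each split probability $1/32$, and let $S$ be idle otherwise. The four conditions hold.

Suppose they hold for $S$. We choose the flow in its piece and the states of its children, using fresh randomness to select events of prescribed probability. Within each of the two split states, select a *special event* of probability $1/32$. Since $\operatorname{act}(S)\le0.3$, we can also select a *splitting event* of probability $1/4$, disjoint from these, on which $S$ has no strand. A child through which we send flow receives the corresponding strand. Unless stated otherwise, edges carry no flow and children are idle.

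*Case 1: $S$ is prime.* Let $P$ be its piece, let $h$ be its heavy child, and let $\tau=\tau_S$.

On the splitting event, choose $j\in\{1,2\}$ uniformly and expand every child by its $j$th allowed pairing. Draw the spanning tree of Lemma 3.1(iii). Each child whose new edge is omitted receives that pairing as its split. Every split of every child then has probability at least $\frac14\cdot\frac12\cdot\frac14$, which is (I2).

If $S$ has a strand, choose one of the two trees of Lemma 3.1(ii) uniformly and route the strand along it. Routing in a tree is linear in the flow on $\delta(S)$. By (I1), the expected flow $f$ that these routings put on $P^\circ$ satisfies $\|f\|_\infty\le\theta$. Thus $g_0=-\theta\mathbf 1-f$ is a circulation on $P^\circ$, with $\|g_0\|_\infty\le2\theta\le\mu$.

Next, expand each ring child by its own pairing and the other children arbitrarily. Apply Seymour's theorem to this expansion, divide by 5, and contract the new edges. This gives a circulation $g_1$ on $P^\circ$ with $\|g_1\|_\infty\le1$. Its net flow into any ring child $R$ through a pair of $\sigma_R$ has absolute value at least $1/5$.

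Let $\nu$ be the uniform mixture of the three distributions that Proposition 3.1 gives for $g_0/\mu$, $g_1$, and $-g_1$. We perform the moves on disjoint events, a move $z$ having probability $\nu(z)/32$. If the pattern of $z$ is a pairing, that pairing is allowed, and we place the event inside the special event of that split. If the pattern has one class, we use either special event.

The moves contribute $(\alpha/96)(g_0/\mu+g_1-g_1)=g_0$ to the expected flow, which gives (I1). A strand of a ring child $R$ has net flow $\pm1$ through a pair of $\sigma_R$ if it is open, and 0 otherwise. So the moves for $\pm g_1$ ensure
$$\operatorname{op}(R)\ge2\mu/5=q\ge2\theta(1+\log|R|).$$

Moves meet any given child with probability at most $p$. An edge of $P^\circ$ therefore carries flow with probability at most $0.15+p\le1/6$. A light child $R$ has
$$\operatorname{act}(R)\le A(S)+p\le A(R)-3q.$$
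At most one edge joins $h$ to $\rho$, and a strand not using such an edge avoids $h$ in the tree where $h$ is a leaf. Hence
$$\operatorname{act}(h)\le\tfrac12\big(A(S)+\tfrac16\big)+p\le A(h)-3q .$$
This proves (I3) and (I4) for the children.

*Case 2: $S$ is a ring,* with children $R_1,\dots,R_r$. Note that an allowed pairing of $R_i$ matches $E_{i-1}$ with $E_i$. In particular, a strand of a ring child with both edges in one cell is open.

On the splitting event, choose $j\in\{1,2\}$ and one of $R_1,R_r$, uniformly and independently. The chosen child stays idle, and every other child receives its $j$th split. This gives (I2).

A strand of $S$ that is not open passes through $R_1$ alone or $R_r$ alone. For an open strand we must choose one edge in each inner cell. We set aside a *correction event* of probability $2\theta$ among the open strands, which (I4) permits.

Outside the correction event we route an open strand as follows. For $1<i<r$, fix a bijection $\varphi_i:E_{i-1}\to E_i$, taking it different from the matching $\sigma_{R_i}$ if $R_i$ is a ring. Choose an edge of $E_1$ uniformly and follow the bijections. Given the strand of $S$, the chosen edge of each inner cell is uniform. A ring child $R_i$ receives an open strand with certainty if $1<i<r$, and with probability $\frac12$ if $i\in\{1,r\}$.

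The correction event is used to obtain (I1). Measure the flow on each cell in the direction from $R_1$ to $R_r$. Let $t,t'\in\{\pm\theta\}$ be the values of $-\theta\mathbf 1$ on the edges $e,e'$ of an inner cell. By conservation and (I1) for $S$, their expected flows have sum $t+t'$ however we route. On the correction event, if the strand has direction $s\in\{\pm1\}$, choose $e$ with probability
$$\frac12+\frac{s(t-t')}{4\theta}$$
and choose $e'$ otherwise. The expected flows then have difference $t-t'$, so they equal $t$ and $t'$.

If $\operatorname{op}(S)<3q$, we take one further step for each of $R_1$, $R_r$, and the heavy child. We send a unit flow around the two edges of an inner cell adjacent to that child, in a uniformly random direction. These steps occur on three disjoint events of probability $q$ inside the special event of the split $\sigma_S$. They do not change the expected flow.

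By (I3) and (I4) for $S$, every child $R$ has $\operatorname{act}(R)\le A(S)\le A(R)$. An edge of an inner cell carries flow with probability at most $0.15+2\theta+3q\le1/6$. So (I3) holds.

Now let $R$ be a ring child. If $R$ is light and is neither $R_1$ nor $R_r$, then
$$\operatorname{op}(R)\ge\operatorname{op}(S)-2\theta\ge2\theta\log|S|\ge2\theta(1+\log|R|).$$
Otherwise $\operatorname{op}(R)\ge q$, either because of the further step or because $\operatorname{op}(R)\ge(3q-2\theta)/2$. In all cases $\operatorname{op}(R)\ge(\operatorname{act}(R)-2\theta)/2$. So $\operatorname{op}(R)<3q$ implies $\operatorname{act}(R)<7q\le A(R)-3q$. This proves (I4).

*Connectivity.* The construction defines a circulation $z\in\{0,\pm1\}^E$ with mean $-\theta\mathbf 1$. Call a vertex *lost* if it lies in a child that was cut off by a move. Heavy children are never cut off, so each vertex is lost with probability at most $p^2L$.

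For a member $S$, consider the graph $G[S]-\operatorname{supp}z$ and the ends in $S$ of the four edges of $\delta(S)$. We claim the following.

(a) If $S$ is split, the two ends of each pair are connected in this graph. Otherwise all four ends are connected.

(b) Every vertex of $S$ that is not lost is connected in this graph to one of the four ends.

We use induction from the singletons upward. By the inductive hypothesis, an unsplit child acts as one vertex, and a split child acts at worst as its two halves.

Suppose $S$ is prime. A strand leaves one of the two trees intact. On the splitting event, a spanning tree of the expansion survives. A move has a pattern compatible with the state of $S$, and every child that it does not cut off still reaches a port.

Suppose $S$ is a ring. A strand leaves an edge in every inner cell. On the splitting event, the halves form two parallel paths, both attached to the idle child. A flow around a cell divides the ring into two connected parts, as the split $\sigma_S$ permits.

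In all remaining cases the piece is untouched. This proves the claim. Applied to $V-v_0$, it shows that every vertex that is not lost is connected to $v_0$. □

It remains to reconnect the lost vertices. The argument below is that of Svensson [16], arranged so that the main term of the cost is paid only once. For $X\subseteq V$, let $m(X)$ be the total cost of the arcs of $D$ with tail in $X$.

**Lemma 4.1.** *Let $z\in\{0,\pm1\}^E$ be a circulation, let $K$ be the vertex set of a component of $G-\operatorname{supp}z$, and let $\bar K=V\setminus K$. There is a tour of cost at most $c(E)+\frac12\,c\cdot z+21\,m(\bar K)$.*

*Proof.* Suppose $U_1,\dots,U_k$ partition $\bar K$ and each $D[U_i]$ is strongly connected. We first construct a *cover* of this partition: an Eulerian multiset $Y$ of arcs that

- connects all of $K$ and has an arc leaving each $U_i$,
- uses each arc at most four times, and
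- costs at most $c(E)+\frac12\,c\cdot z+m(\bar K)$.

Take an Euler tour of the digraph with $2+z_e$ copies of each arc $e$. It enters each $U_i$ at least twice. Replace two of its maximal segments inside $U_i$ by visits to a new vertex $u_i$, and put flow $\frac12$ on each arc copy of the resulting closed walk.

Exactly one unit passes through each $u_i$, and exactly one along each arc inside $K$ with $z_e=0$. So there is an integral circulation of no greater cost with the same two properties and at most one unit on each copy. Restore the original ends of its arcs. In each $U_i$, add a simple path from the head of the arc that entered $u_i$ to the tail of the arc that left it. The result is a cover.

Put $\omega=4m$, and let the weight $\omega(H)$ of a graph be that of its vertex set. Call a connected Eulerian multi-subgraph $H$ of $D[\bar K]$ *cheap* if $c(H)\le2\omega(H)$. Single vertices are cheap. Choose cheap graphs $H_1,H_2,\dots$ whose vertex sets partition $\bar K$, with $(\omega(H_1),\omega(H_2),\dots)$ lexicographically maximum. These weights are nonincreasing, and
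$$\text{a cheap graph disjoint from } H_1,\dots,H_{i-1}\text{ has weight at most }\omega(H_i).\tag{3}$$

The *index* of a connected graph is 0 if it meets $K$, and otherwise the least $i$ for which it meets $H_i$. If $Q$ is a component of a cover and has index $i\ge1$, then by (3)
$$c(Q)\le\omega(Q)\le\omega(H_i).\tag{4}$$
Moreover, the components of index $i$ in one cover have total weight, and hence total cost, at most $2\omega(H_i)$. Otherwise their union with $H_i$ would be a cheap graph violating (3).

Start with $H=\bigcup_iH_i$ and proceed in rounds. In each round take a cover $Y$ of the components of $H$. Discard the components of $Y$ whose vertices lie in a single component of $H$, and put $X=\varnothing$. Then repeatedly examine the component $Z$ of $H\cup Y\cup X$ with the largest index $j$.

- If $j=0$, output the tour $H\cup Y\cup X$.
- If $j\ge1$ and some directed cycle of cost at most $\omega(H_j)$ has vertices both inside and outside $Z$, add it to $X$ and charge it to $j$.
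- Otherwise add to $H$ the arcs of $Y\cup X$ lying in $Z$, and end the round.

Each round but the last keeps $H$ inside $\bar K$ and reduces its number of components. So the process terminates.

Once a cycle is charged to $j$, the graph $H_j$ lies in a component of smaller index for the rest of the round. If that cycle is added to $H$, this remains true in all later rounds. Hence the output contains at most one cycle charged to each $j$, and these cycles cost at most $\omega(\bar K)$ in total.

Next suppose that a cover component of index $i$ is added to $H$ in a round ending with $Z$, of index $j\le i$. Then $Z$ contains $H_i$. Any undiscarded component of index $i$ in a later cover would meet $Z$ without lying inside it. By (4), it would contain a cycle of cost at most $\omega(H_i)\le\omega(H_j)$ with vertices inside and outside $Z$. The earlier round would then not have ended. So cover components of index $i$ are added to $H$ in at most one round. All such additions together cost at most $2\omega(\bar K)$.

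The initial graphs $H_i$ cost at most $2\omega(\bar K)$. The tour therefore costs at most $5\omega(\bar K)=20\,m(\bar K)$ more than the last cover. □

Apply Lemma 4.1 to the circulation of Proposition 4.1, taking for $K$ the component of $v_0$. We have $\mathbb E[c\cdot z]=-\theta\,c(E)$ and $\mathbb E[m(\bar K)]\le p^2L\,c(E)$. Our choice of $p$ gives $21p^2L\le\theta/4$. Hence some tour costs at most
$$\Big(1-\frac\theta2+21p^2L\Big)c(E)\le\Big(2-\frac\theta2\Big)\,c\cdot x .$$
Since $\theta/2\ge10^{-11}/L^5$, this proves Theorem 1.1, which we record as a lower bound on size.

**Theorem 4.1.** *If a metric ATSP instance on $n\ge3$ vertices has a half-integral feasible solution $x$ of (1) with $ATSP\ge(2-\epsilon)\,c\cdot x>0$, where $\epsilon>0$, then $1+\log n\ge(10^{11}\epsilon)^{-1/5}$.*
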